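# Note on the parameterization of approximate Thompson sampling in exponential-family bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Thompson sampling is often run with the posterior replaced by a normal distribution centred at the maximum likelihood estimator. The resulting algorithm depends on the coordinates in which the model is written. We ask which smooth coordinates are safe, meaning that expected cumulative regret grows more slowly than every power of time, whatever the true parameters. We consider finitely many treatments with independent exponential-family outcomes, and utilities linear in the sufficient statistic.

For one-parameter families we find the exact regret exponent of every parameterization. One that is safe for all such utilities exists if and only if the cube root of the variance function is concave, and it is then unique up to affine maps. For binary outcomes, the probability, logit, probit and arcsine scales are all unsafe. For categorical outcomes, every binary tree on the categories yields coordinates with logarithmic regret. With three categories, these are the only coordinates safe for all utilities, up to affine maps. For normal outcomes with unknown mean and variance, every parameterization has polynomial regret for some quadratic utility and some pair of treatments.

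## 1. Introduction

Adaptive experiments must learn about treatments while applying them. The rule of Thompson (1933) draws a parameter from the posterior and acts as though the draw were true. Hu et al. (2019) proposed a version that needs only standard statistical output. It draws from a normal distribution centred at the maximum likelihood estimator and projects the draw onto the parameter space. In their influenza study, the covariance comes from the observed information.

This prescription leaves a choice open. An infection probability could be perturbed directly or on the logit scale, and the two algorithms differ. The theory of Hu et al. does not distinguish them, because it assumes that all parameters are estimated at rate $t^{-1/2}$. That assumption fails when some parameters can be learned only by applying an apparently inferior treatment.

We determine how the coordinates should be chosen in the basic problem of this kind, a bandit with exponential-family outcomes and utility linear in the sufficient statistic. With one parameter per treatment, coordinates are safe for every such utility exactly when the Wald statistic never exceeds the likelihood ratio statistic. We solve this inequality completely. With several parameters, safety forces an overdetermined system of differential equations. Up to affine maps, the system has exactly three solutions for trinomial outcomes and none for the two-parameter normal family.

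Exact Thompson sampling with the Jeffreys prior was analysed for one-parameter families by Korda et al. (2013). Honda & Takemura (2014) showed that the prior can cause polynomial regret when a normal variance is unknown, and Phan et al. (2019) showed that small errors in approximating the posterior can cause linear regret. Baudry et al. (2023) gave sufficient conditions on sampling probabilities for logarithmic regret. Fan & Glynn (2021, 2022) studied the gap between typical and expected regret, and obtained exponents given by ratios of divergences for misspecified upper confidence bound algorithms. Our Theorem 1 is of that type and uses established techniques.

Russo et al. (2018, §5.3) noted that normal approximation is not invariant under a change of variables. We know of no earlier result saying which changes are safe, or whether any is. These questions are the subject of Theorems 2–4. The scalar transformation that emerges is classical: it removes the cubic term of the log likelihood (Anscombe, 1964; Sprott, 1973; Hougaard, 1982).

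Section 2 defines the algorithm and Section 3 states the results. Section 4 works out binary and count outcomes, and Section 5 lists open problems. Proofs are in the Supplementary material.

## 2. Approximate Thompson sampling with exponential families

At each time $t$ the decision maker selects a treatment $A^t\in\{1,\ldots,L\}$, observes an outcome $S^{t+1}\in\mathbb R^q$ and receives utility $c^{\rm T}S^{t+1}$, where $c\ne0$ is known.

We assume (A0) that the $n$th application of treatment $k$ yields $Y_{k,n}\sim P_{\mu_k}$, independently over $k$ and $n$. Here $\{P_\mu:\mu\in M\}$ is a minimal, steep natural exponential family indexed by its mean, so $M$ is the interior of the convex hull of the support. Write $\Sigma(\mu)$ for the covariance matrix and $D(x,z)=E_x\log(dP_x/dP_z)$ for the Kullback–Leibler divergence.

This is the model of Hu et al. with the class of constant strategies. Their discount factor $\gamma$ and truncation horizon then have no effect on decisions. Let $N_k(T)$ count the applications of treatment $k$ up to time $T$, and put
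$$
R(T)=\sum_k\Bigl(\max_jc^{\rm T}\mu_j-c^{\rm T}\mu_k\Bigr)EN_k(T).
$$
This is $1-\gamma$ times the expected sum of the regrets that they study.

A parameterization is (A1) an infinitely differentiable diffeomorphism $g$ from $M$ onto an open set $\Theta\subseteq\mathbb R^q$. If $n$ observations have mean $x\in M$, the maximum likelihood estimator is $g(x)$ and the observed information is $nI(x)$, where $I(x)^{-1}=g'(x)\Sigma(x)g'(x)^{\rm T}$.

Draws are scored by (A2) a measurable function $\phi:\mathbb R^q\to[-\infty,\infty]$ that equals $c^{\rm T}g^{-1}$ on $\Theta$. For $q=1$ we take $g$ increasing, project onto the closure of $\Theta$ and extend $g^{-1}$ by continuity. For $q>1$ our results hold however $\phi$ is defined outside $\Theta$.

Let $\bar Y_{k,n}$ be the mean of $Y_{k,1},\ldots,Y_{k,n}$. Each treatment is first applied until its estimator exists, that is, $\tau_k=\min\{n:\bar Y_{k,n}\in M\}$ times. At every later time $t$ the algorithm:

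(i) draws $\theta_k^t\sim\mathrm{Normal}\{g(\bar Y_{k,n}),\,n^{-1}I(\bar Y_{k,n})^{-1}\}$ independently for each $k$, with $n=N_k(t-1)$;

(ii) computes the scores $B_k^t=\phi(\theta_k^t)$;

(iii) applies the first treatment with the largest score.

Call $g$ *safe for $c$* if $R(T)=o(T^\epsilon)$ for all $\epsilon>0$, all $L\ge2$ and all means with a unique best treatment. This is the consistency requirement of Lai & Robbins (1985). Call $g$ *universally safe* if it is safe for every $c\neq0$. Finally, define
$$
W(x,z)=W_g(x,z)=\tfrac12\{g(z)-g(x)\}^{\rm T}I(x)\{g(z)-g(x)\}.
$$
Then $2nW(x,z)$ and $2nD(x,z)$ are the Wald and likelihood ratio statistics for testing $\mu=z$.

## 3. Asymptotic properties

We begin with one parameter per treatment.

**Theorem 1.** *Assume (A0)–(A2), $q=1$, $c=1$ and $\mu_1>\mu_2\ge\cdots\ge\mu_L$. For $y\in M$ with $y<\mu_1$, let*
$$
\rho(y)=\inf_{x\in M,\ x<y}\frac{D(x,\mu_1)}{W(x,y)}.
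$$

*(i) For $k\ge2$, $N_k(T)/\log T\to1/W(\mu_k,\mu_1)$ in probability.*

*(ii) $\log R(T)/\log T\to\max\{0,\,1-\rho(\mu_2)\}$.*

*(iii) If $\rho(y)>1$ for every $y<\mu_1$, then*
$$
\frac{R(T)}{\log T}\to\sum_{k\ge2}\frac{\mu_1-\mu_k}{W(\mu_k,\mu_1)}.\tag{1}
$$

**Corollary 1.** *Assume (A0)–(A2) and $q=1$. Then $g$ is safe for $c=1$ if and only if $W(x,z)\le D(x,z)$ whenever $x<z$. It is universally safe if and only if this inequality holds for all $x,z$.*

By part (i), a typical run has logarithmic regret in any coordinates. Polynomial regret comes from rare runs in which the best treatment is underestimated and then abandoned. A larger $W$ reduces typical regret, and the corollary says how large $W$ may be.

For $q=1$, write $v=\Sigma$ for the variance function and define
$$
h(\mu)=\int^\mu v(z)^{-2/3}\,dz .
$$

**Theorem 2.** *Assume (A0)–(A2) and $q=1$.*

*(i) A universally safe parameterization exists if and only if $v^{1/3}$ is concave. It is then $h$, up to an affine map.*

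*(ii) Let $v^{1/3}$ be concave and $c=1$. Then $g$ is safe if and only if $g\circ h^{-1}$ is concave. Among safe parameterizations, $h$ minimizes the limit in Theorem 1(i) at all means simultaneously, and only its affine images do so. In the binomial, Poisson, negative binomial and gamma families, (1) holds for every safe $g$.*

*(iii) Let $c=1$. Suppose some $g$ attains the Lai–Robbins bound, which is (1) with $D$ in place of $W$, at all means with a unique best treatment. Then the family is normal or, up to an affine map of the outcome, inverse Gaussian.*

Concavity of $v^{1/3}$ holds for all six families named in the theorem. It fails for the Tweedie variance $\mu^p$ with $p>3$. It also fails for every non-normal family with $M=\mathbb R$, because a positive concave function on $\mathbb R$ is constant.

Now let the outcome fall into one of $m$ categories, so that $q=m-1$ and every utility is linear up to a constant. Take a rooted binary tree whose leaves are the categories. For each internal node $e$, let $\pi_e$ be the probability of its left subtree, given that the outcome lies below $e$. The *tree parameterization* has coordinates
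$$
\theta_e=\int_{1/2}^{\pi_e}\{z(1-z)\}^{-2/3}\,dz .
$$

**Theorem 3.** *Assume (A0)–(A2), with categorical outcomes.*

*(i) Every tree parameterization has $R(T)=O(\log T)$ for every utility and all means in $M$ with a unique best treatment.*

*(ii) If $m=3$, the three tree parameterizations and their affine images are the only universally safe parameterizations.*

**Theorem 4.** *Assume (A0)–(A2), with outcome $(Y,Y^2)$, where $Y$ is normal with unknown mean and variance. For every $g$ there are a utility $c_1Y+c_2Y^2$, two treatments and $\beta>0$ such that $R(T)\ge T^\beta$ for all large $T$.*

*Remark 1.* The scale $h$ is an affine coordinate for the $1/3$-connection of information geometry (Kass, 1984; Amari, 1985). Curvature of that connection does not explain Theorem 4. The differential equations forced by safety involve only the fully symmetrized connection coefficients. Indeed the trinomial family is curved, yet has three solutions.

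*Remark 2.* Multiplying the sampling variance by a constant $\kappa$ replaces $W$ by $W/\kappa$ in Theorem 1 and Corollary 1, with the same proofs.

## 4. Illustrative examples

Both examples take $c=1$ and are evaluated analytically.

### 4.1. Binary outcomes

Suppose that exchanging success and failure changes $g$ only by an affine map. Safety for $c=1$ then implies universal safety. By Theorem 2(i), the probability, logit, probit and arcsine scales are therefore all unsafe.

On the probability scale, $W(x,y)=(y-x)^2/\{2x(1-x)\}$ diverges as $x\to0$, while $D(x,\mu_1)$ stays bounded. Hence $R(T)=T^{1-o(1)}$ for every pair of distinct success probabilities.

On the logit scale, taking $x=1/2$ shows that the exponent is at least
$$
1+\frac{4\log\{4\mu_1(1-\mu_1)\}}{(\operatorname{logit}\mu_2)^2}\qquad(\mu_2>1/2).
$$
This exceeds $0.13$ at $(\mu_1,\mu_2)=(0.96,0.95)$, and tends to one along $(1-\epsilon,1-2\epsilon)$ as $\epsilon\to0$. By Remark 2, no constant inflation of the variance repairs either of these two scales.

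In contrast, $h$ always has logarithmic regret. At $(0.6,0.5)$ its constant is $1.002$ times the Lai–Robbins bound.

### 4.2. Counts

For Poisson outcomes, consider the Box–Cox scale $g'(\mu)=\mu^{\lambda-1}$. Here $W(x,y)=x^{1-2\lambda}(y^\lambda-x^\lambda)^2/(2\lambda^2)$, and $g$ is safe exactly when $\lambda\le1/3$. For $\lambda>1/2$ the regret exponent is always one.

For the variance-stabilizing scale $\lambda=1/2$, the exponent is exactly $\max\{0,1-\mu_1/(2\mu_2)\}$. This follows from $D(x,\mu_1)\ge(\mu_1^{1/2}-x^{1/2})^2$, which is an equality in the limit $x\to0$.

With two treatments and $\mu_1=2\mu_2$, regret on the log scale is asymptotically $1.277$ times the Lai–Robbins bound. On the cube-root scale the factor is $1.009$.

## 5. Discussion

Coordinates that are equivalent for first-order inference can give logarithmic or nearly linear expected regret. For the usual one-parameter families there is a single best safe choice, and for binary or count outcomes it is neither the canonical nor the variance-stabilizing scale.

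Three questions remain open. We have not shown that trees give the only universally safe coordinates when $m\ge4$. Theorem 4 does not exclude coordinates tailored to one utility. Finally, our positive results do not cover treatments that share parameters or affect future states, as in the influenza model of Hu et al.

## Supplementary material

### S1. Preliminary lemmas

Throughout, $C$ denotes constants that do not depend on $n$ or $T$.

If the mean of some block of observations lies in $M$, so does the mean of any sample containing that block, because $M$ is the interior of a convex set containing the support. Thus $\bar Y_{k,n}\in M$ for $n\ge\tau_k$. Considering disjoint blocks also gives $E\tau_k<\infty$. By Chernoff's bound, $\bar Y_{k,n}$ lies outside a given neighbourhood of $\mu_k$ with probability exponentially small in $n$.

Fix a level $y\in c^{\rm T}M$. Let $p_n(x)>0$ be the probability that a score based on $n$ observations with mean $x$ exceeds $y$, and put $p_{k,n}=p_n(\bar Y_{k,n})$. Since $\phi$ is continuous on $\Theta$, there is an $\epsilon>0$ such that, for all $x$ near $\mu$ and all $n$,
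$$
p_n(x)\ge\mathrm{pr}(\chi_q^2\le\epsilon n)\ \text{ if }c^{\rm T}\mu>y,\qquad
p_n(x)\le\mathrm{pr}(\chi_q^2>\epsilon n)\ \text{ if }c^{\rm T}\mu<y.\tag{2}
$$

Let $\mathcal Y$ be generated by all the $Y_{k,n}$. Among the times $t\le T$ after initialization with $A^t=k$, let $N_k^+$ count those with $B_k^t>y$, and $N_k^-$ the others. Then $N_k(T)\le\tau_k+N_k^++N_k^-$. The first lemma is the argument of Agrawal & Goyal (2013), with the truncation of Kveton et al. (2019).

**Lemma 1.** *For $j\ne k$,*
$$
E(N_k^+\mid\mathcal Y)\le1+\sum_{n\ge\tau_k}1(p_{k,n}>1/T),\tag{3}
$$
$$
E(N_k^-\mid\mathcal Y)\le\sum_{n\ge\tau_j}\min(p_{j,n}^{-1}-1,\,T).\tag{4}
$$
*If $c^{\rm T}\mu_j>y$, the right side of (4) is almost surely bounded in $T$.*

*Proof.* Times at which the current $p_{k,n}$ is at most $1/T$ contribute at most one to the expectation in (3). Each other $n$ accounts for at most one application of $k$.

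For (4), condition on $\mathcal Y$ and the past, and let $n=N_j(t-1)$. Let $G$ be the event that all scores other than $B_j^t$ are at most $y$. Then
$$
\mathrm{pr}(A^t=k,\,B_k^t\le y)\le(1-p_{j,n})\mathrm{pr}(G)\le(p_{j,n}^{-1}-1)\,\mathrm{pr}(A^t=j).
$$
Sum over the times with $N_j(t-1)=n$. There are at most $T$ of them, and at most one has $A^t=j$. This gives (4). The last assertion follows from (2) and the strong law. ∎

The second lemma uses the change of measure of Lai & Robbins (1985).

**Lemma 2.** *Let treatment 1 be uniquely best, and let $x\in M$ satisfy $c^{\rm T}x<y<c^{\rm T}\mu_2$. Suppose that $w>0$ and that $p_n\le e^{-nw}$ on a neighbourhood of $x$ for all large $n$. Then*
$$
\liminf\frac{\log R(T)}{\log T}\ge1-\frac{D(x,\mu_1)}{w}.
$$

*Proof.* First replace $\mu_1$ by $x$. Lemma 1 with $k=1$ and $j=2$ gives $E\{N_1(T)\mid\mathcal Y\}\le w^{-1}\log T+O(1)$ almost surely. Put $n=\lfloor(1+\epsilon)w^{-1}\log T\rfloor$. By Markov's inequality and Fatou's lemma, $\liminf\mathrm{pr}\{N_1(T)\le n\}\ge\epsilon/(1+\epsilon)$.

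This event involves only the first $n$ outcomes of treatment 1. Their log likelihood ratio for $x$ against $\mu_1$ is at most $n\{D(x,\mu_1)+\epsilon\}$ with probability tending to one. Under $\mu_1$, the event therefore has probability at least $C^{-1}\exp[-n\{D(x,\mu_1)+\epsilon\}]$ for large $T$. On it, inferior treatments are applied at least $T-n$ times. Let $\epsilon\to0$. ∎

**Lemma 3.** *Suppose that, at some $x\in M$, the relation*
$$
W(x,x+\delta)-D(x,x+\delta)=O(|\delta|^4)\tag{5}
$$
*fails. Then for some $c$, some pair of treatments and some $\beta>0$, $R(T)\ge T^\beta$ for all large $T$.*

*Proof.* Use the inner product given by $\Sigma(x)^{-1}$. Both divergences have quadratic term $|\delta|^2/2$. Their cubic terms $W_3$ and $D_3$ differ and are odd, so $W_3(e)>D_3(e)$ for some unit vector $e$. Put $c=\Sigma(x)^{-1}e$ and write $\delta=\lambda e+\delta_\perp$, where $\lambda=c^{\rm T}\delta$. For small $\delta$,
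$$
\begin{aligned}
W(x,x+\delta)&\ge\tfrac12\lambda^2+\lambda^3W_3(e)+\tfrac12|\delta_\perp|^2-C|\delta_\perp||\delta|^2-C|\delta|^4\\
&\ge\tfrac12\lambda^2+\lambda^3W_3(e)-C'\lambda^4=:f(\lambda).
\end{aligned}
$$
The function $f$ is increasing for small positive arguments, and $f(\epsilon)>D(x,x+\epsilon e)$ for small $\epsilon>0$.

Take $y=c^{\rm T}x+\epsilon$. If $\epsilon$ is small enough, every $\theta$ with $\phi(\theta)>y$ has squared $I(x)$-distance at least $2f(\epsilon)$ from $g(x)$. In a fixed neighbourhood of $g(x)$ this follows from the display, and outside it the distance is bounded below.

Choose $w$ strictly between $D(x,x+\epsilon e)$ and $f(\epsilon)$. By continuity and the chi-squared tail bound, $p_n\le e^{-nw}$ near $x$ for large $n$. Finally take $\mu_k=x+\epsilon_ke$, with $\epsilon_1>\epsilon_2>\epsilon$ so close to $\epsilon$ that $D(x,\mu_1)<w$, and apply Lemma 2. ∎

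Condition (5) may be checked in any smooth local coordinates $\delta$. In such coordinates, the cubic term of $W$ is
$$
\tfrac12\langle g'\delta,\;g''(\delta,\delta)\rangle,\tag{6}
$$
where the inner product is $I(x)$.

### S2. Proof of Theorem 1 and Corollary 1

For $x<y$ we have $p_n(x)=1-\Phi[\{2nW(x,y)\}^{1/2}]$. For $x\ge y$ we have $p_n(x)\ge1/2$. Hence, if $\mu_k<y$,
$$
n^{-1}\log p_{k,n}\to-W(\mu_k,y)\quad\text{almost surely}.\tag{7}
$$

*Part (i).* Apply Lemma 1 with $j=1$, use (7) and let $y\uparrow\mu_1$. Almost surely,
$$
\limsup E\{N_k(T)\mid\mathcal Y\}/\log T\le1/W(\mu_k,\mu_1).\tag{8}
$$

Now take $y>\mu_1$ and $n_T=(1-\epsilon)\log T/W(\mu_k,y)$. By (7), almost surely for large $T$, we have $p_{k,n}\ge T^{-1+\epsilon/2}$ whenever $\tau_k\le n\le n_T$. The number of times with $B_k^t>y$ is at most $\sum_jN_j^+$. Thus (3) and (7) give
$$
\Bigl(T-\sum_j\tau_j\Bigr)T^{-1+\epsilon/2}\,\mathrm{pr}\{N_k(T)\le n_T\mid\mathcal Y\}\le\sum_jE(N_j^+\mid\mathcal Y)=O(\log T).
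$$
The probability therefore tends to zero. Letting $\epsilon\downarrow0$ and $y\downarrow\mu_1$ gives a lower bound in probability that matches the bound (8) on the mean. Together they prove (i).

*Upper bounds on expectations.* Let $\mu_2<y<\mu_1$. Exponential concentration of $\bar Y_{k,n}$ and (3) give
$$
EN_k^+\le\{1+o(1)\}\log T/W(\mu_k,y).
$$
We claim that
$$
EN_k^-\le CT^{1-\beta}\quad\text{whenever }0<\beta\le1\text{ and }\beta<\rho(y).\tag{9}
$$

Use (4) with $j=1$. Terms with $\bar Y_{1,n}\ge y$ are at most one, and have summable expectations by (2) and concentration. For the remaining terms, choose $\alpha<1$ with $\alpha\rho(y)>\beta$. Then $\{1-\Phi(z)\}^{-\beta}\le Ce^{\alpha\rho(y)z^2/2}$ for $z\ge0$. So for $x<y$,
$$
\min\{p_n(x)^{-1},T\}\le T^{1-\beta}p_n(x)^{-\beta}\le CT^{1-\beta}e^{\alpha nD(x,\mu_1)} .
$$
Let $\xi=nD(\bar Y_{1,n},\mu_1)$ on the event $\{\bar Y_{1,n}\in M,\ \bar Y_{1,n}<y\}$, and $\xi=0$ otherwise. Chernoff's bound gives $\mathrm{pr}(\xi\ge s)\le e^{-s}$. Also $\xi\ge nD(y,\mu_1)$ whenever $\xi>0$. Hence
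$$
E(e^{\alpha\xi};\,\xi>0)\le(1-\alpha)^{-1}e^{-(1-\alpha)nD(y,\mu_1)} .
$$
This is summable in $n$, which proves (9).

*Part (iii).* Take $\beta=1$ and let $y\uparrow\mu_1$. The matching lower bound follows from (i) and Fatou's lemma.

*Part (ii).* Lemma 2 applies whenever $x<y<\mu_2$ and $0<w<W(x,y)$. Since $R(T)$ is eventually bounded away from zero, this gives the lower bound.

The upper bound is trivial if $\rho(\mu_2)=0$. Otherwise it follows from (9), provided that
$$
\liminf_{y\downarrow\mu_2}\rho(y)\ge\min\{1,\rho(\mu_2)\}.
$$
To check this, choose $\eta>0$ so small that $D(x,\mu_1)\ge W(x,y)$ for all $x,y$ within $\eta$ of $\mu_2$. For $x\le\mu_2-\eta$, the ratio
$$
\frac{W(x,y)}{W(x,\mu_2)}=\Bigl\{1+\frac{g(y)-g(\mu_2)}{g(\mu_2)-g(x)}\Bigr\}^2
$$
tends to one uniformly as $y\downarrow\mu_2$.

*Corollary 1.* If $W\le D$ for increasing pairs, then $W(x,\mu_2)\le D(x,\mu_2)\le D(x,\mu_1)$ for $x<\mu_2$, so $\rho(\mu_2)\ge1$. If instead $W(x,z)>D(x,z)$ for some $x<z$, take $\mu_2=z$ and $\mu_1$ slightly larger, so that $\rho(\mu_2)<1$. Changing the sign of the outcome handles $c<0$. ∎

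### S3. Proof of Theorem 2

Since $D(x,z)=\int_x^z(s-x)v(s)^{-1}ds$, Taylor expansion gives
$$
W_g(x,x+\delta)-D(x,x+\delta)=\frac{\delta^3}{2v(x)}\Bigl\{\frac{g''(x)}{g'(x)}-\frac{h''(x)}{h'(x)}\Bigr\}+O(\delta^4).\tag{10}
$$
By Corollary 1, safety for $c=1$ forces $g'/h'$ to be nonincreasing, so that $g\circ h^{-1}$ is concave. Universal safety forces $g'/h'$ to be constant.

Put $r=v^{1/3}$, so that $W_h(x,z)=r(x)\{h(z)-h(x)\}^2/2$. Let $\ell$ be the affine function that agrees with $r$ at $x$ and $z$. Because $\int_x^z\ell^{-2}=(z-x)/\{r(x)r(z)\}$,
$$
\frac{\partial}{\partial z}\{D(x,z)-W_h(x,z)\}
=\frac{z-x}{r(z)^3}-\frac{r(x)}{r(z)^2}\int_x^zr^{-2}
=\frac{r(x)}{r(z)^2}\int_x^z(\ell^{-2}-r^{-2}).\tag{11}
$$
If $r$ is concave, the integrand is nonnegative. Then (11) has the sign of $z-x$, and $W_h\le D$ everywhere. If $r''>0$ on an interval, the same identity gives $W_h>D$ for distinct points of that interval. This proves (i).

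For (ii), let $g\circ h^{-1}$ be concave. For $x<z$,
$$
0<\frac{g(z)-g(x)}{g'(x)}\le\frac{h(z)-h(x)}{h'(x)},
$$
with equality for all pairs only if $g\circ h^{-1}$ is affine. Hence $W_g\le W_h\le D$ for increasing pairs, which gives both safety and the minimizing property.

To obtain (1), we check the condition of Theorem 1(iii). For $x<y<\mu_1$,
$$
\frac{D(x,\mu_1)}{W_g(x,y)}\ge\frac{D(x,\mu_1)}{W_h(x,y)}\ge\Bigl\{\frac{h(\mu_1)-h(x)}{h(y)-h(x)}\Bigr\}^2 .
$$
The last expression is bounded away from one wherever $h(x)$ is bounded below. This covers all $x$ in the binomial, Poisson and negative binomial families, where $v(x)\sim x$ at zero. In the gamma family it covers $x$ bounded away from zero. As $x\to0$ in that family, $W_h(x,y)$ is a constant times $\{1-(x/y)^{1/3}\}^2$ and stays bounded, while $D(x,\mu_1)\to\infty$.

For (iii), such a $g$ is safe, so $W_g\le D$ for increasing pairs. Theorem 1(i) with $L=2$ and Fatou's lemma give the reverse inequality. By (10), $g$ is an affine image of $h$. By (11), $r''$ can then be neither positive nor negative on an interval. Thus $v(\mu)=(a+b\mu)^3$. A natural exponential family is determined by its variance function (Morris, 1982), and these are the variance functions of the stated families. ∎

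### S4. Proof of Theorem 3

*Part (i).* Let $m_e(x)$ be the probability under $x$ of the leaves below $e$. By the chain rule, $D(x,z)$ is the sum over $e$ of $m_e(x)$ times the binary divergence between $\pi_e(x)$ and $\pi_e(z)$. The matrix $I(x)$ is therefore diagonal, with entries $m_e\{\pi_e(1-\pi_e)\}^{1/3}$, and $W$ decomposes with the same weights. The binary case of (11) now gives $W\le D$ everywhere.

Let treatment 1 be best, and take $y$ strictly between its mean utility and all the others. By (2), (3) and concentration, $EN_k^+=O(\log T)$ for $k\ge2$. It remains to bound the expectation of (4) with $j=1$.

Choose $\lambda\in(0,1)$ so that $z=(1-\lambda)\mu_1+\lambda x$ satisfies $c^{\rm T}z>y$ for every $x$ in the closed simplex. These points $z$ form a compact subset of $M$. So $\phi>y$ on a ball of some fixed radius $\eta$ about each $g(z)$.

If $x\in M$ is a mean of $n$ observations, the diagonal entries of $I(x)$ lie in $[n^{-2},1]$. Since $\Theta$ is bounded, integrating the sampling density over the ball of radius $\eta/n$ about $g(z)$ gives
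$$
p_n(x)\ge C^{-1}n^{-C}e^{-nW(x,z)}\ge C^{-1}n^{-C}e^{-n(1-\lambda)D(x,\mu_1)} .
$$
The second step uses $W\le D$ and the convexity of $D(x,\cdot)$ on the simplex.

There are at most $(n+1)^m$ possible sample means, and $\mathrm{pr}(\bar Y_{1,n}=x)\le e^{-nD(x,\mu_1)}$. Sample means outside a small neighbourhood of $\mu_1$ thus contribute at most $Cn^Ce^{-n/C}$ to the expectation of the $n$th term of (4). Those inside contribute a summable amount by (2). Hence $EN_k^-=O(1)$.

*Part (ii).* By Lemma 3, it suffices to classify the solutions of (5) up to affine maps.

Let $p=x_1+x_2$, $\pi=x_1/p$ and $r(p)=\{p(1-p)\}^{1/3}$. Work in the tree coordinates $\{h(p),h(\pi)\}$. From now on, subscripts 1 and 2 on functions denote derivatives in these coordinates. Here $D$ has no cubic term, and the information is proportional to $\mathrm{diag}(1,\omega)$, where $\omega=p\,r(\pi)/r(p)$.

Put $X=g_1$ and $Z=g_2$. By (6), condition (5) says that there are smooth functions $u,w$ with
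$$
X_1=-2uZ/\omega,\qquad X_2=Z_1=uX+wZ,\qquad Z_2=-2\omega wX.\tag{12}
$$
Let $a=\omega_1/\omega=(2-p)/\{3r(p)\}$ and $b=-\omega_2/\omega$. The function $b$ depends only on $\pi$ and vanishes at $\pi=1/2$. Equating the mixed derivatives of $X$, and those of $Z$, gives
$$
\begin{aligned}
u_1=w_2&=3uw,\\
3u_2&=5u^2-4\omega w^2-4bu+2\omega aw,\\
3\omega w_1&=5\omega w^2-4u^2+2bu-4\omega aw.
\end{aligned}\tag{13}
$$
By uniqueness for ordinary differential equations along paths, $(u,w)$ is determined by its value at the centre of the simplex. By (12), that value determines $g$ up to an affine map. The value $(0,0)$ gives the tree in whose coordinates we are working.

Equating the mixed derivatives of $u$, and those of $w$, on the line $\pi=1/2$ gives
$$
w(u^2+\omega w^2)-3\omega aw^2+2au^2-\tfrac12\omega(3a_1-a^2)w=0,\tag{14}
$$
$$
u\bigl(u^2+\omega w^2+4\omega aw-\tfrac32b_2\bigr)=0.\tag{15}
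$$

Suppose first that $u=0$ and $w\ne0$ at the centre. Since $u_1=3uw$, the function $u$ vanishes along the line. Put $z=3r(p)w$, regarded as a function of $p$. Near the centre, (13) and (14) become
$$
9p(1-p)z'=5z^2-(5+2p)z,\qquad z^2-3(2-p)z=p^2+5p-5 .
$$
At $p=2/3$, the second equation gives $z=1/3$ or $z=11/3$. Its derivative gives $z'=-8/5$ or $-7/5$, respectively, whereas the first equation gives $z'=-7/9$ or $22$. This is a contradiction. So $u=0$ at the centre only for our tree.

Suppose next that $u\ne0$ at the centre. Eliminating $u^2$ from (14) by means of (15) leaves a quadratic in $w$ with leading coefficient $-9\omega a\neq0$. There are thus at most four such values of $(u,w)$, and at most five affine classes of solutions in all.

The three trees give distinct classes. Indeed, their images are squares, an affine bijection between squares preserves the two families of coordinate lines, and these families differ from tree to tree.

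Permutations of the categories act on the remaining classes. As there are at most two of them, each is fixed by the cyclic permutations. Let $g$ belong to such a class, and let $J$ be its absolute Jacobian determinant with respect to $(x_1,x_2)$. The gradient of $\log J$ at the centre is invariant under a rotation of order three, so it is zero.

Let $J_0$ be the corresponding determinant for our tree. By (12), $u=\{\log(J/J_0)\}_2$. Since $J_0$ is symmetric about $\pi=1/2$, we get $u=0$ at the centre. So $g$ is in the class of our tree, a contradiction. ∎

### S5. Proof of Theorem 4

By Lemma 3, it suffices to show that (5) cannot hold everywhere. Suppose that it does.

Write $\nu$ and $\sigma$ for the mean and standard deviation of $Y$. Let subscripts 1 and 2 now denote the operators $\sigma\,\partial/\partial\nu$ and $\sigma\,\partial/\partial\sigma$. For any smooth $f$,
$$
(f_1)_2-(f_2)_1=f_1.\tag{16}
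$$
The divergence from $(\nu,\sigma)$ to $(\nu+\sigma s,\sigma e^{l})$ is
$$
l+\tfrac12(1+s^2)e^{-2l}-\tfrac12=\tfrac12s^2+l^2-s^2l-\tfrac23l^3+O(s^4+l^4).
$$
Thus $X=g_1$ and $Z=g_2$ are orthogonal under $I$, with squared lengths 1 and 2. By (6), condition (5) reads
$$
\tfrac12\langle sX+lZ,\;s^2X_1+2slZ_1+l^2Z_2\rangle=-s^2l-\tfrac23l^3 .
$$
Compare coefficients, and use $X_2=Z_1+X$, which is (16) for $g$. For some smooth functions $u,w$,
$$
X_1=uZ,\quad Z_1=-(1+u)X+wZ,\quad X_2=-uX+wZ,\quad Z_2=-4wX-\tfrac23Z .
$$

Applying (16) to $X$ and to $Z$ gives $u_1=w(3u-1)$, $w_2=w(2-3u)$ and
$$
u_2-w_1=w^2-u^2+\tfrac53u,\qquad4w_1-u_2=4w^2-(1+u)(u+\tfrac13).
$$
Therefore
$$
9w_1=15w^2-6u^2+u-1,\qquad9u_2=24w^2-15u^2+16u-1.\tag{17}
$$

Let $F=6w^2+3u^2-14u-7$. Substituting the four first derivatives gives
$$
(u_1)_2-(u_2)_1-u_1=-\tfrac4{27}wF,\qquad F_1=w\bigl(\tfrac{10}3F+36\bigr).
$$
On the open set where $w\ne0$, the first identity and (16) force $F=0$. Then $F_1=0$ there, and the second identity gives $36w=0$. So that set is empty, and $w\equiv0$. Now (17) requires $6u^2-u+1=0$, which has no real root. ∎
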